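\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\cG}{\mathcal G}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cW}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lm}{L_{\max}}
\newcommand{\Tv}{T_{\mathsf{vis}}}
\newcommand{\Tm}{T_{\mathsf{mas}}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\fix}{fix}

\title{Exact Timing and Optimal Design of the Implicit Curriculum in RLVR}
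\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a transformer is trained with verifiable rewards on problems of mixed length, it learns them from short to long. Huang et al.\ (2026) analyzed this \textbf{implicit curriculum} for composition in non-abelian simple groups, using exact gradients and lengths that grow geometrically with ratio at least two. We determine the learning times in the same model for every non-abelian group and every length distribution that gives inverse-polynomial weight to some bounded length. They are given by one explicit integral. It yields matching upper and lower bounds on plateau lengths, which correct the earlier relay and grokking rates. It also identifies the best training distribution. Sampling length $L$ with probability proportional to $L^{-1/2}$ masters the longest length $\Lm$ in $(4+o(1))\Lm^2/\eta$ iterations at step size $\eta$. This improves the earlier bound by a polynomial factor. No fixed distribution has a smaller leading constant, and the best adaptive curriculum is faster by only a logarithmic factor. Finally, we prove that \textsf{REINFORCE} attains the same rate with a single sampled rollout per update, using $\widetilde O(\Lm^2)$ rollouts in total.
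\end{abstract}

\section{Introduction}

Reinforcement learning with verifiable rewards (RLVR) trains a reasoning model on the correctness of its final answer alone \citep{deepseek}. A weak model almost never solves a long problem, so long problems at first provide almost no signal. Progress on them has to come from shorter problems in the same dataset.

\citet{huang} studied this mechanism for a one-layer transformer that composes elements of a group of order $d$. Their training lengths form a geometric sequence with ratio $R$. Their main results describe two regimes. For $R=\omega(1)$, successive lengths are separated by long plateaus (\emph{grokking}). For constant $R\ge2$, they give a shorter upper bound on the plateaus (\emph{relay}). The relay bound comes with no lower bound and is still polynomial in $d$. Both results concern exact gradients and one family of length distributions. We therefore ask:
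\begin{center}
\it How long does RLVR take on a given difficulty spectrum, and which spectrum is fastest?
\end{center}

We answer both questions for the same task, network, initialization and length-normalized objective.
\begin{enumerate}
\item \textbf{A timing law for general spectra.} Learning times are given by the integral of $1/F$, where $F$ is explicit, linear in the length distribution, and independent of the group (Theorem~\ref{thm:law}). The law holds for every non-abelian group, with no simplicity or collision assumption. For abelian groups the iterates never move.

\item \textbf{Tight plateau lengths.} One exponent describes both the relay and the grokking regime, with upper and lower bounds that match up to logarithms (Theorem~\ref{thm:plateau}). The rates stated by \citet{huang} need to be corrected. In particular, relay plateaus are polynomially longer than their bound.

\item \textbf{The optimal spectrum.} The least time in which a fixed distribution can master length $\Lm$ is $(4+o(1))\Lm^2/\eta$, and weights proportional to $L^{-1/2}$ attain it. The best adaptive curriculum gains a factor $\Theta(\log d)$ (Theorem~\ref{thm:opt}).

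\item \textbf{A guarantee for sampled gradients.} On spectra without very long plateaus, including the optimal one, the timing law holds up to constants with one rollout per update and an inverse-polylogarithmic step size (Theorem~\ref{thm:sgd}).
\end{enumerate}

\paragraph{What makes a spectrum smooth.} At a given moment, the long problems that supply useful gradient have lengths within a factor of about $1+1/\log d$ of one another. Any constant ratio between training lengths skips over this window and produces a plateau. A spectrum that always meets the window can be nearly as efficient as a teacher who picks the best length at every update.

\section{Related Work}

\paragraph{Theory of outcome-based RL.} The closest work is \citet{huang}. The model, its reduction to scalar attention dynamics, the stopping times, and the idea of locating a plateau by balancing the gradients of two adjacent lengths are theirs. \citet{ranmilo} show that policy gradient teaches a one-layer linear transformer to traverse a graph when simple examples have enough mass, and that learning is infeasible without them. \citet{barzilai} characterize learnable compositions through a task-advantage ratio. They prove a finite-batch guarantee for a linear task-selection model trained on successful rollouts of one fixed length.

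\paragraph{Curriculum design.} \citet{bu} and \citet{rajaraman} prove benefits of explicit and automatic curricula in other models. \citet{chen} find the optimal rate over adaptive schedules for a fixed family of tasks in a selector model under gradient flow. There the cost depends on how many new primitives a task introduces. Here all lengths share the same parameters, the number of lengths grows, and the cost comes from the dilution of attention. Experiments by \citet{wang} show that the distribution of training depths strongly affects the cost of RL.

\paragraph{Tools.} The probability that a reordered product of random group elements equals the original one is studied by \citet{hultman}. We need a positivity property of these probabilities. We prove it using standard representation theory \citep{serre} and the substitution of matrix units familiar from polynomial identities \citep{amitsur}. Our analysis of sampled gradients combines an exponential supermartingale \citep{freedman} with the comparison idea for cooperative systems \citep{smith}. \citet{chen} also track an extreme coordinate in their lower bound.

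\section{Problem Setup}

We recall the model of \citet{huang}, with weaker assumptions on the group and the data.

\paragraph{Notation.} Asymptotics refer to $d\to\infty$. We write $f\lesssim g$ for $f=O(g)$ and $f\asymp g$ for $f=\Theta(g)$. A tilde hides factors $\polylog d$, and $\pm x$ denotes a term of absolute value at most $x$. Implicit constants may depend on $C_B$, $c_x$ and the constants in the hypotheses of a statement. They do not depend on the group or the step size.

\subsection{Compositional Reasoning}

A finite group $\cG$ of order $d$ acts simply transitively on a state space $\cY$. There are $n$ orthonormal position vectors $x_1,\dots,x_n$, and an unknown permutation $\mathfrak s$ of them. Put $\Lm=n-1$.

\begin{definition}[Instances of horizon $L$]
Draw distinct indices $i_1,\dots,i_L\in[n]$ uniformly, and let $S$ be their set. Draw distinct elements $g_i\in\cG$, $i\in S$, and a state $y_0$ uniformly. The prompt consists of the tokens $(x_i,g_i)$, and the answer is $y_L=g_{i_L}\cdots g_{i_1}(y_0)$. Starting from $\hat y_0=y_0$, the model generates $\hat y_\ell$ from the prompt and the token $(\mathfrak s(x_{i_\ell}),\hat y_{\ell-1})$. We call this \emph{step $i_\ell$}, so step $i$ is the one that should apply $g_i$.
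\end{definition}

\subsection{Transformer Architecture and Atomic Skills}

The only trained parameter is the attention matrix $Q$. We identify it with its scores $Q_{ij}=\langle Q\mathfrak s(x_i),x_j\rangle$. Step $i$ gives position $j\in S$ the weight $a_{ij}=e^{Q_{ij}}/\sum_{k\in S}e^{Q_{ik}}$. Symbols have orthonormal embeddings. If the current state is $\hat y$, a frozen MLP receives $\frac12(\hat y+\sum_ja_{ij}g_j)$.

The MLP has one ReLU neuron for each pair $(g,y)$, which feeds the logit of $g(y)$. Its weight is $B=C_B\log d$ on $g$, is $B+2\sigma_0$ on $y$, and is $-B$ on all other symbols, where $\sigma_0=d^{-1/2}$. Neurons with $y\ne\hat y$ are inactive. The neuron $(g,\hat y)$ outputs $Ba_{ij}+\sigma_0$ if $g=g_j$, and $\sigma_0$ if $g$ is not in the prompt. The next state is drawn from the softmax of the logits. Hence, given the instance, the steps apply independent group elements $u_i$ with
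\begin{equation}\label{eq:policy}
\PP(u_i=g)=\frac1{Z_i}\begin{cases}e^{Ba_{ij}},&g=g_j,\ j\in S,\\1,&\text{otherwise},\end{cases}
\qquad Z_i=d+\sum_{j\in S}(e^{Ba_{ij}}-1).
\end{equation}

\begin{assumption}[Scales]\label{ass:scale}
$C_B\ge3$ is a fixed integer, and $n=\Theta(d^{c_x})$ for a constant $c_x\in(2/C_B,1)$.
\end{assumption}

This assumption is in force throughout. It covers the setting of \citet{huang}, where $c_x\in(0.1,1)$ and $C_B$ is a sufficiently large integer.

\subsection{Outcome-based RL Objective}

Let $\cJ_L(Q)=\PP(\hat y_L=y_L)$. A \emph{spectrum} is a probability distribution $\nu$ on $\{2,\dots,\Lm\}$. It is \emph{anchored} if $\nu_L\ge d^{-O(1)}$ for some $L=O(1)$. The spectra of \citet{huang} are uniform on $L_1<\dots<L_K=\Lm$, with $L_1=C_B$ and $L_{k+1}=\min\{\lceil RL_k\rceil,\Lm\}$. We call them \emph{geometric}. They are anchored.

\paragraph{Learning algorithms.} Training starts at $Q^{(0)}=0$. The \emph{exact} length-normalized update is
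\begin{equation}\label{eq:gd}
Q^{(t+1)}=Q^{(t)}+\eta\sum_L\frac{\nu_L}L\nabla\cJ_L(Q^{(t)}),\qquad 0<\eta\le1.
\end{equation}
The \emph{sampled} update is \textsf{REINFORCE} \citep{williams}. It draws $L\sim\nu$, one instance, and one rollout from the current policy $\pi$, and sets
\begin{equation}\label{eq:sgd}
Q^{(t+1)}=Q^{(t)}+\frac\eta L\,\one\{\hat y_L=y_L\}\,\nabla\log\pi(\hat y_1,\dots,\hat y_L).
\end{equation}

\paragraph{Stopping times.} Let $T_L(\theta)=\min\{t:\cJ_L(Q^{(t)})\ge\theta\}$. Horizon $L$ becomes \emph{visible} at $\Tv(L)=T_L(0.01)$ and is \emph{mastered} at $\Tm(L)=T_L(0.99)$.

\section{Learning Dynamics under a General Difficulty Spectrum}\label{sec:exact}

This section concerns the exact update \eqref{eq:gd}. We state the timing law, evaluate it across a gap in the spectrum, and then optimize over spectra.

\subsection{The Timing Law}

By symmetry, the iterates have a common diagonal score and a common off-diagonal score. The policy depends only on their difference $z$. Define
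\[
a_L(z)=\frac{e^z}{e^z+L-1},\qquad b_L(z)=\frac1{e^z+L-1},\qquad
\Delta_L(z)=\frac{e^{Ba_L}-1}{d+(e^{Ba_L}-1)+(L-1)(e^{Bb_L}-1)}.
\]
Thus $\Delta_L$ is the probability of the correct action minus that of an action outside the prompt. It increases with $z$. For $L>C_B$ and fixed $\theta\in(0,1)$, let $z_L(\theta)$ solve $\Delta_L(z)^L=\theta$. Put
\begin{equation}\label{eq:F}
f_L=\Delta_L^{L-1}\Delta_L',\qquad F=\sum_L\nu_Lf_L,\qquad \tau(z,z')=\frac{\Lm}\eta\int_z^{z'}\frac{ds}{F(s)}.
\end{equation}

\begin{theorem}[Timing law]\label{thm:law}
Let $\nu$ be anchored, let $C_B<L,L'\le\Lm$, and fix $\theta,\theta'\in(0,1)$. If $\cG$ is non-abelian, then the following hold.
\begin{enumerate}[(a)]
\item \textbf{Time from initialization.} $T_L(\theta)=\Theta\big(\tau(0,z_L(\theta))\big)$.
\item \textbf{Time between reward levels.} If $z_{L'}(\theta')\ge z_L(\theta)+B^{-3}$, then
\[
T_{L'}(\theta')-T_L(\theta)=(1+o(1))\,\tau\big(z_L(\theta),z_{L'}(\theta')\big).
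\]
\end{enumerate}
If $\cG$ is abelian, then $Q^{(t)}=0$ for all $t$, under every spectrum.
\end{theorem}

The horizons $L$ and $L'$ need not occur in the training data. The theorem therefore also times generalization to unseen lengths.

\subsection{Grokking and Relay Dynamics}

\begin{theorem}[Plateau length]\label{thm:plateau}
Let $\cG$ be non-abelian and $\nu$ anchored. Let $L<L'$ be consecutive horizons in the support of $\nu$, with $L\ge C_B$, $R:=L'/L\ge1+\Omega(1)$, and $\nu_L,\nu_{L'}\ge1/\polylog d$. Put $\alpha=\log_dL'$. The equation
\begin{equation}\label{eq:balance}
C_Ba_L(z)-1=L'\big(1+\alpha-C_Ba_{L'}(z)\big)
\end{equation}
has a unique solution $z^*$. Let $\gamma$ be the common value of its two sides at $z^*$.
\begin{enumerate}[(a)]
\item \textbf{Plateau.} $\Tv(L')-\Tm(L)=\widetilde\Theta(\Lm/\eta)\cdot R\,d^{\gamma}$.
\item \textbf{Transition.} $\Tm(L')-\Tv(L')=\widetilde\Theta(\Lm/\eta)\cdot L'$.
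\item \textbf{Exponent.} We have $\gamma\ge\alpha+\Omega(1)$, $\gamma=C_B-1-\Theta(1/R)$, and
\[
\gamma=\Gamma(R,\alpha)+O(1/L),\qquad\text{where }\ \Gamma(R,\alpha)=\frac{C_BR(1+\alpha)}{C_B+(R-1)(1+\alpha)}-1.
\]
\end{enumerate}
\end{theorem}

Since $L'=d^\alpha$, the plateau is polynomially longer than the transition for every such ratio.

\begin{corollary}[Geometric spectra]\label{cor:geo}
For a geometric spectrum with $R\ge2$ and non-abelian $\cG$, Theorem~\ref{thm:plateau} applies to each pair $(L_k,L_{k+1})$ with $k\le K-2$. If $R$ is constant, the last of these plateaus has length $\widetilde\Theta(\Lm/\eta)\cdot d^{\Gamma(R,c_x)}$. If $R\ge\log d$, each has length $\widetilde\Theta(\Lm/\eta)\cdot R\,d^{C_B-1}$.
\end{corollary}

\paragraph{Comparison with the earlier rates.} Theorem 5.2 of \citet{huang} bounds relay plateaus using the exponent $C_BR/(C_B+R)-1$. Corollary~\ref{cor:geo} shows that this bound cannot hold, because
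\[
\Gamma(R,c_x)>\Gamma(R,0)=\frac{C_BR}{C_B+R-1}-1.
\]
There are two sources for the difference. First, their Appendix D.2 uses \eqref{eq:balance} without $\alpha$, which treats $L'$ as active once $C_Ba_{L'}=1$. A step is then correct with probability about $1/2$, whereas a long rollout needs accuracy close to $1-1/L'$. Second, the last line of that calculation replaces $C_B+R-1$ by $C_B+R$.

Their Theorem 5.1 gives the grokking plateau as $\widetilde\Theta(\Lm/\eta)\,d^{C_B-1}$. We confirm this for $\log d\le R\le\polylog d$. In general it must be multiplied by $R\,d^{-\Theta(1/R)}$. The factor $R$ comes from the factor $1-a_L$ in the derivative of the softmax, which is absent from their gradient estimate. Their qualitative picture, in which large gaps cause longer plateaus, is unaffected.

\subsection{The Optimal Implicit Curriculum}

Let $\nu^\star$ be the spectrum with $\nu^\star_L\propto L^{-1/2}$ for $2\le L\le\Lm$. It depends on neither the group nor $C_B$.

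\begin{theorem}[Optimal spectrum]\label{thm:opt}
Let $\cG$ be non-abelian.
\begin{enumerate}[(a)]
\item \textbf{Lower bound.} Every spectrum has $\Tm(\Lm)\ge(4-o(1))\Lm^2/\eta$.
\item \textbf{Upper bound.} The spectrum $\nu^\star$ has $\Tm(\Lm)=(4+o(1))\Lm^2/\eta$.
\item \textbf{Adaptive curricula.} If a new spectrum may be chosen at each iteration, with full knowledge of the iterate, the least possible value of $\Tm(\Lm)$ is $\Theta\big(\Lm^2/(\eta\log d)\big)$.
\end{enumerate}
\end{theorem}

The best bound stated by \citet[Corollary 5.2]{huang} is $\widetilde O(\Lm/\eta)\,d^{(C_B-2)/(C_B+2)}$, under the condition $c_x<(C_B-2)/(C_B+2)$. Part (b) gives $O(\Lm/\eta)\,d^{c_x}$, which is polynomially smaller throughout that range. The gain over the true time of a geometric spectrum is larger still. For constant $R\ge2$ its exponent is at least $\Gamma(2,c_x)$, which tends to $1+2c_x$ as $C_B$ grows.

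\paragraph{Why an inverse square root?} Suppose that $\nu_L$ varies slowly with $L$. While horizon $L$ is being learned, $z$ is $\log L$ plus a nearly constant term, and $F(z)\approx\nu_L$. The total time is then about $(\Lm/\eta)\sum_L1/(L\nu_L)$. By Cauchy--Schwarz, this sum is at least $(\sum_LL^{-1/2})^2\approx4\Lm$, with equality at $\nu^\star$. The proof of (a) makes no smoothness assumption.

\section{Learning from One Rollout per Update}

Under the sampled update \eqref{eq:sgd}, different positions are learned at different speeds. The dynamics then involve all $n^2$ scores. Nevertheless, the same integral gives the learning time as long as $F$ stays polynomially above $1/d$, the probability of a lucky guess.

\begin{theorem}[Sampled dynamics]\label{thm:sgd}
Let $\cG$ be non-abelian, $0<\eta\le B^{-6}$ and $C_B<H\le\Lm$. Fix $c\in(0,1)$ and write $z_H=z_H(0.99)$. For any spectrum, the iterates of \eqref{eq:sgd} satisfy the following with probability $1-d^{-\omega(1)}$.
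\begin{enumerate}[(a)]
\item \textbf{Lower bound.} $\displaystyle\Tm(H)\gtrsim\frac{\Lm}\eta\int_0^{z_H}\frac{dz}{F(z)+d^{-1+c}}$.
\item \textbf{Timing law.} If $F\ge d^{-1+c}$ on $[0,z_H]$, then $\Tm(H)=\Theta(\tau(0,z_H))$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Number of rollouts]\label{cor:sgd}
For such $\cG$ and $\eta$, and with the same probability, sampled training on $\nu^\star$ masters $\Lm$ after $\Theta(\Lm^2/\eta)$ rollouts. For $\eta=B^{-6}$ this is $O(\Lm^2\log^6d)$. Every other spectrum needs $\Omega(\Lm^2/\eta)$ rollouts.
\end{corollary}

\section{Proof Overview}\label{sec:overview}

\subsection{Technical Preliminaries}

Fix the position set $S$ and put
\[
w_{ij}=\frac{e^{Ba_{ij}}-1}{Z_i},\qquad \rho_i=\sum_{j\in S}w_{ij}=1-\frac d{Z_i}.
\]
We can sample from \eqref{eq:policy} as follows. With probability $w_{ij}$, step $i$ \emph{copies} $g_j$. With probability $1-\rho_i$, it \emph{resets}, meaning that it applies a uniform element of $\cG$. One reset makes the final state uniform. Hence the expected reward given $S$ is
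\begin{equation}\label{eq:expand}
\cJ(S)=\frac1d+\sum_{\sigma:S\to S}\Big(P_\sigma-\frac1d\Big)\prod_{k\in S}w_{k\sigma(k)}.
\end{equation}
Here $P_\sigma$ is the probability of success when each step $k$ copies $g_{\sigma(k)}$. It is taken over the prompt elements and the order of $S$.

The function $\cJ_L$ is invariant under simultaneous permutations of the rows and columns of $Q$, and under adding a constant to a row. Write $\cJ_L(z)=\cJ_L(zI)$. At $zI$, each diagonal entry of the gradient is $\cJ_L'(z)/n$. Row sums vanish, so each other entry is $-\cJ_L'(z)/(n(n-1))$. Therefore \eqref{eq:gd} is exactly
\begin{equation}\label{eq:scalar}
z^{(t+1)}=z^{(t)}+\frac\eta{\Lm}\sum_L\nu_L\frac{\cJ_L'(z^{(t)})}L,\qquad z^{(0)}=0.
\end{equation}

\subsection{Key Lemma for Gradient Estimation}

\begin{lemma}[Gradient characterization]\label{lem:key}
Fix $M\ge1$. Uniformly over $2\le L\le\Lm$,
\begin{enumerate}[(a)]
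\item for every group and all $z\ge B^{-1/2}$, we have $\cJ_L'(z)/L=(1+o(1))f_L(z)\pm d^{-M}$;
\item for every non-abelian group and all $z\ge0$, we have $\cJ_L'(z)/L=\Theta(f_L(z))\pm d^{-M}$, with positive implicit constants.
\end{enumerate}
\end{lemma}

Part (a) uses one algebraic fact: a rollout with exactly one wrong step always fails. Part (b) is harder. Near initialization a short rollout often uses the prompt elements in a wrong order, and in some groups a wrong order succeeds with constant probability. We show that the success probability of a reordering is a positive definite function on the symmetric group. This determines the sign of the gradient. The irreducible representations of $\cG$ of dimension at least two then give a uniform lower bound on its size.

\subsection{From Exact to Sampled Gradients}

Up to constants and a small additive error, the expected increment of $Q_{ii}$ is an average of $(\partial w_{ii}/\partial Q_{ii})\prod_{k\ne i}w_{kk}$. This quantity increases with every other diagonal score. So the smallest diagonal score moves at least at the speed given by $F$, and the largest moves at most at that speed. Both therefore arrive in the predicted time, and we never need the scores to stay close to each other. A separate estimate keeps the off-diagonal scores near zero.

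\section{Conclusions}

In this model of RLVR, one integral determines how the difficulty spectrum affects training time. Every constant gap between training lengths causes a polynomial plateau. The weights $L^{-1/2}$ are asymptotically optimal, are within a logarithmic factor of any adaptive curriculum, and work with one rollout per update.

\paragraph{Limitations and future directions.} Our optimality statements count iterations of length-normalized policy gradient with the stated step sizes. Counting tokens, or changing the optimizer, may lead to a different optimum. For sampled gradients we determine the time only up to constants, and we prove no upper bound when $F$ falls to order $1/d$ or below. We also leave open whether sampling noise moves the abelian case away from its stationary point. The experiments of \citet{huang} on a cyclic group suggest that it may. As in their work, the MLP is frozen and difficulty means length.

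\newpage
\appendix
\begin{center}\LARGE\bf Appendix: Complete Proofs\end{center}

\section{Preliminaries}

Throughout, $d$ is sufficiently large, $C=C_B$ and $\xi=B^{-3}$. We call $Q$ \emph{admissible} if $Q_{ii}\ge-\xi$ for all $i$ and $|Q_{ij}|\le\xi$ for all $i\ne j$.

\subsection{Gradient Computations}

Fix $S$ with $|S|=L$, and $i\in S$. Sums and products range over $S$. A dot denotes $\partial/\partial Q_{ii}$. Put
\[
p_{ij}=\frac{e^{Ba_{ij}}}{Z_i},\quad h_i=Ba_{ii}(1-a_{ii}),\quad \bar p_i=\sum_{j\ne i}\frac{a_{ij}p_{ij}}{1-a_{ii}},\quad \Pi_i=\prod_{k\ne i}w_{kk},\quad \Pi_i^+=\prod_{k\ne i}\rho_k.
\]
Since $\dot a_{ii}=a_{ii}(1-a_{ii})$ and $\dot a_{ij}=-a_{ii}a_{ij}$ for $j\ne i$, we have $\dot Z_i/Z_i=h_i(p_{ii}-\bar p_i)$. Consequently
\begin{equation}\label{eq:dots}
\begin{gathered}
\dot w_{ii}=h_i\big[p_{ii}(1-w_{ii})+w_{ii}\bar p_i\big]>0,\qquad \dot\rho_i=(1-\rho_i)h_i(p_{ii}-\bar p_i),\\
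\dot w_{ij}=-Ba_{ii}a_{ij}p_{ij}-w_{ij}h_i(p_{ii}-\bar p_i)\qquad(j\ne i).
\end{gathered}
\end{equation}
Differentiating the logarithm of \eqref{eq:policy} gives, for all $i,j\in S$,
\begin{equation}\label{eq:score}
s_{ij}:=\frac{\partial\log\pi}{\partial Q_{ij}}=Ba_{ij}\sum_ka_{ik}(e_{ij}-e_{ik}),\qquad e_{ik}=\one\{u_i=g_k\}-p_{ik}.
\end{equation}
In particular $|s_{ij}|\le2B$. Hence every step of \eqref{eq:scalar} has size $O(B/n)$, at any real $z$.

\subsection{Some Useful Bounds}

\begin{lemma}[Stability]\label{lem:stab}
If every score changes by at most $u$, then $a_{ij}$, $p_{ij}$, $w_{ij}$, $\dot w_{ii}$ and $\log(1/w_{ii})$ change by factors $e^{\pm O(Bu)}$. If $u=O(\xi)$ and $M$ is fixed, any product $P$ of diagonal weights $w_{kk}$ changes to $(1+o(1))P\pm d^{-M}$.
\end{lemma}

\begin{proof}
The quantities $a_{ij}$ and $1-a_{ii}$ change by factors $e^{\pm2u}$. As functions of $\log a$, both $Ba$ and $\log(e^{Ba}-1)$ are $(1+B)$-Lipschitz for $a\le1$. The quantities $p_{ij}$, $w_{ij}$, $\bar p_i$, $\dot w_{ii}$ and
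$1-w_{ii}=(d+\sum_{j\ne i}(e^{Ba_{ij}}-1))/Z_i$
are built from these by positive sums and a bounded number of products and quotients. Also $\log(1/w_{ii})=\log(1+r)$ with $r=(1-w_{ii})/w_{ii}$, and by concavity this changes by no larger a factor than $r$ does.

For the last claim, $\log(1/P)$ changes by a factor $1+O(B^{-2})$. If $P\ge d^{-M-1}$, then $P$ changes by a factor $1+O(1/B)$. Otherwise both values are at most $d^{-M}$.
\end{proof}

\begin{lemma}[One step]\label{lem:row}
Let $Q$ be admissible, and put $\varepsilon_L=2Bd^{C/L-1}$.
\begin{enumerate}[(a)]
\item For $j\ne i$: $p_{ij}\le(1+o(1))p_{ii}$, $\ w_{ij}\le2w_{ii}$, and $p_{ij}\le4p_{ii}(1-p_{ii})$.
\item $h_ip_{ii}(1-w_{ii})\le\dot w_{ii}\le2h_ip_{ii}(1-w_{ii})$, $\ \sum_j|\dot w_{ij}|\le6\dot w_{ii}$, and $\dot\rho_i\ge-o(\dot w_{ii})$.
\item $\rho_i-w_{ii}\le\varepsilon_L(1-\rho_i)$, $\ \Pi_i^+-\Pi_i\le\varepsilon_L$, and $0\le\cJ(S)-\prod_kw_{kk}\le\varepsilon_L+1/d$.
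\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first two claims follow from $a_{ij}\le e^{2\xi}a_{ii}$ and the Lipschitz bounds above. The third follows from $p_{ij}\le\min\{2p_{ii},1-p_{ii}\}$.

(b) Use \eqref{eq:dots}. First, $w_{ii}\bar p_i\le p_{ii}(1-p_{ii})\le p_{ii}(1-w_{ii})$. Next, by (a),
\[
\sum_{j\ne i}|\dot w_{ij}|\le h_i\bar p_i+h_ip_{ii}(1-w_{ii})\le5\dot w_{ii}.
\]
Finally, $p_{ii}-\bar p_i\ge-o(p_{ii})$ and $1-\rho_i\le1-w_{ii}$.

(c) For $j\ne i$ we have $a_{ij}\le e^{2\xi}/L$. Using $e^x-1\le xe^x$ gives $\sum_{j\ne i}(e^{Ba_{ij}}-1)\le2Bd^{C/L}$, which is the first claim. For any $A\subseteq S$, telescoping yields
\[
\prod_{k\in A}\rho_k-\prod_{k\in A}w_{kk}\le\varepsilon_L\sum_{k\in A}(1-\rho_k)\prod_{j\in A\setminus\{k\}}\rho_j\le\varepsilon_L,
\]
because the sum is the probability of exactly one reset in $A$. Lastly, $\prod_kw_{kk}\le\cJ(S)\le\prod_k\rho_k+1/d$.
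\end{proof}

At $Q=zI$ we have $w_{ii}=\Delta_L$ and $\dot w_{ii}\Pi_i=f_L$. In this case we write $h_L,p_L,\rho_L$ for $h_i,p_{ii},\rho_i$, and put $r_L=(1-\Delta_L)/\Delta_L$.

\begin{lemma}[Scalar estimates]\label{lem:scalar}
Let $z\ge0$.
\begin{enumerate}[(a)]
\item $h_L\Delta_L^L(1-\Delta_L)\le f_L\le2h_Lp_L\Delta_L^{L-1}(1-\Delta_L)\le B/L$.
\item Let $L\ge C$. Then $1-\Delta_\ell\le(1+C)d^{1-Ca_L}$ for $2\le\ell\le L$. Also $r_L\ge d^{1-Ca_L}$, and $r_L\le2(1+C)d^{1-Ca_L}$ if $e^{Ba_L}\ge2$.
\item Let $C<L\le\Lm$, and let $\theta$ lie in a fixed compact subset of $(0,1)$. Then $z_L(\theta)$ exists, and at this point
\[
Ba_L=\log(dL)+O(1),\qquad e^z\asymp L,\qquad z\gtrsim1,\qquad (\Delta_L^L)'=Lf_L\asymp B.
\]
Moreover, $\cJ_L(z)\ge\theta$ for $z\ge z_L(\theta)$, and $\cJ_L(z)<\theta$ for $0\le z\le z_L(\theta)-\xi^2$.
\item $F(z+u)\ge e^{-O(Bu)}F(z)$ for $u\ge0$. For fixed $M$ and $|z'-z|=O(\xi)$, we have $F(z')=(1+o(1))F(z)\pm d^{-M}$. If $\nu$ is anchored, then $F\ge d^{-O(1)}$ on $[0,3\log d]$.
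\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use Lemma~\ref{lem:row}(b), $p_L\ge\Delta_L$, $h_L\le B/4$ and $L\Delta_L^{L-1}(1-\Delta_L)\le1$.

(b) If $\ell\ge C$, then $b_\ell\le1/\ell$ and convexity give
\[
(\ell-1)(e^{Bb_\ell}-1)\le\ell(e^{B/\ell}-1)\le C(e^{B/C}-1)\le Cd.
\]
Together with $a_\ell\ge a_L$, this proves all claims for such $\ell$. If $\ell<C$, use $1-\Delta_\ell\le de^{-Ba_\ell}+Ce^{-B(a_\ell-b_\ell)}$ and $a_\ell-b_\ell\ge a_L-b_L\ge a_L-1/C$.

(c) Existence follows from $\Delta_L(0)\le d^{C/L-1}=o(1)$ and $\Delta_L(\infty)=1-O(d^{1-C})$. At $z_L(\theta)$ we have $r_L\asymp1/L$, so (b) gives the estimate for $Ba_L$. Thus $1/C-o(1)\le a_L\le2/3$. The claims on $z$ follow from $e^z=(L-1)a_L/(1-a_L)$ and $L-1\ge C$. Part (a) gives $Lf_L\asymp B$. Finally, Lemma~\ref{lem:row}(c) gives $0\le\cJ_L-\Delta_L^L\le d^{-\Omega(1)}$, while $\Delta_L^L\le\theta-\Omega(B\xi^2)$ below $z_L(\theta)-\xi^2$.

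(d) The first two claims follow from Lemma~\ref{lem:stab} and the monotonicity of $\Delta_L$. For the third, apply (a) to a bounded $L$ with $\nu_L\ge d^{-O(1)}$. On $[0,3\log d]$ it has $h_L\ge d^{-4}$, $\Delta_L\ge\Delta_L(0)\ge1/d$, and $1-\Delta_L\ge d/(d+Le^B)\ge d^{-C}$.
\end{proof}

Let $\bar F$ be $F$ plus any nonnegative number. The first claim of (d) lets us compare the intervals $[z,z+u]$ and $[z-u,z]$, which gives
\begin{equation}\label{eq:extend}
\int_0^{z+u}\frac1{\bar F}\lesssim\int_0^z\frac1{\bar F}\qquad\text{if }0\le u\le z\text{ and }u=O(1/B).
\end{equation}

\section{Gradient Characterization for All Groups}

Differentiating \eqref{eq:expand} gives
\begin{equation}\label{eq:U}
\dot\cJ(S)=\sum_j\dot w_{ij}U_j,\qquad U_j=\sum_{\sigma:\,\sigma(i)=j}\Big(P_\sigma-\frac1d\Big)\prod_{k\ne i}w_{k\sigma(k)}.
\end{equation}
At $Q=zI$, symmetry gives $\dot\cJ(S)=\cJ_L'(z)/L$.

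\begin{lemma}[General horizons]\label{lem:general}
For every group and every admissible $Q$,
\[
|\dot\cJ(S)-\dot w_{ii}\Pi_i|\le6\dot w_{ii}\big(\Pi_i/d+\Pi_i^+-\Pi_i\big).
\]
\end{lemma}

\begin{proof}
In $U_j$, the map that fixes every $k\ne i$ has weight $\Pi_i$. It has $P_\sigma=\one\{j=i\}$, by cancellation and because the prompt elements are distinct. The other maps have total weight $\Pi_i^+-\Pi_i$. So $|U_j-\one\{j=i\}\Pi_i|\le\Pi_i/d+\Pi_i^+-\Pi_i$. Now apply Lemma~\ref{lem:row}(b).
\end{proof}

\subsection{Reordered Products}

For $L\ge2$ and a permutation $\sigma$ of $[L]$, let
\[
\kappa(\sigma)=\PP\big(g_{\sigma(L)}\cdots g_{\sigma(1)}=g_L\cdots g_1\big),
\]
where $g_1,\dots,g_L$ are \emph{independent} and uniform. For $A\subseteq[L]$, let $c_A$ be the average of $\kappa$ over the permutations that fix $A$ pointwise. Let $c_m$ be the average of $c_A$ over $|A|=m$.

\begin{lemma}\label{lem:group}
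For every finite group, $1/L!\le c_0\le c_1\le\dots\le c_L$. If $\cG$ is non-abelian, then
\[
c_1-c_0\ge\frac1{2(L!)^2(L+1)^{L+1}}.
\]
\end{lemma}

\begin{proof}
The identity permutation gives $c_0\ge1/L!$. Consider the space of functions $\psi:\cG^L\to\mathbb C^{\cG}$ with squared norm $\E\|\psi(g)\|^2$. Permutations act on it unitarily by $(\mathsf R_\sigma\psi)(g)=\psi(g_{\sigma(1)},\dots,g_{\sigma(L)})$. Let $\phi(g)$ be the basis vector indexed by $g_L\cdots g_1$. Then $\kappa(\sigma)=\langle\mathsf R_\sigma\phi,\phi\rangle$.

The average of $\mathsf R_\sigma$ over a subgroup is the orthogonal projection onto its invariant vectors. So $c_A$ is the squared norm of a projection of $\phi$, and the range of this projection grows with $A$. Hence $c_m\le c_{m+1}$.

Let $\chi(\sigma)=\fix(\sigma)-1$, where $\fix$ counts fixed points. This is an irreducible character of degree $L-1$, so $\frac{L-1}{L!}\sum_\sigma\chi(\sigma)\mathsf R_\sigma$ is an orthogonal projection. Therefore
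\begin{equation}\label{eq:gap}
c_1-c_0=\frac1{L!}\sum_\sigma\chi(\sigma)\kappa(\sigma)=\frac{L-1}{(L!)^2}\Big\|\sum_\sigma\chi(\sigma)\mathsf R_\sigma\phi\Big\|^2.
\end{equation}
Define the multilinear matrix polynomial $\Psi(X_1,\dots,X_L)=\sum_\sigma\chi(\sigma)X_{\sigma(L)}\cdots X_{\sigma(1)}$. Let $\lambda$ range over the irreducible unitary representations of $\cG$, with dimensions $D_\lambda$. By Schur orthogonality, the entries of $\lambda(g)$ are orthogonal and have mean square $1/D_\lambda$. With Plancherel's identity, this gives
\[
\Big\|\sum_\sigma\chi(\sigma)\mathsf R_\sigma\phi\Big\|^2=\sum_\lambda\frac{D_\lambda}d\,\E\big\|\Psi(\lambda(g_1),\dots,\lambda(g_L))\big\|_{\mathrm F}^2=\sum_\lambda\frac{D_\lambda^2}dN(D_\lambda).
\]
Here $N(D)=D^{-L-1}\sum\|\Psi(X_1,\dots,X_L)\|_{\mathrm F}^2$, and the sum is over all $L$-tuples of $D\times D$ matrix units $E_{a,b}$. We claim that $N(D)\ge(L+1)^{-L-1}$ for all $D\ge2$.
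\begin{itemize}
\item If $D\le L$, take $X_1=E_{2,1}$ and $X_2=\dots=X_L=E_{2,2}$. Only the permutations with $\sigma(1)=1$ contribute, and $\chi$ has mean one on them. So $\Psi=(L-1)!\,E_{2,1}$ and $N(D)\ge D^{-L-1}$.
\item If $D>L$, take $X_k=E_{t_k,t_{k-1}}$ with $t_0,\dots,t_L$ distinct. Only the identity contributes, so $\Psi=(L-1)E_{t_L,t_0}$. Thus $N(D)\ge\prod_{k=0}^L(1-k/D)\ge(L+1)^{-L-1}$.
\end{itemize}
The number of one-dimensional representations is the index of the commutator subgroup, which is at most $d/2$ for non-abelian $\cG$. Hence $\sum_{D_\lambda\ge2}D_\lambda^2\ge d/2$, and \eqref{eq:gap} gives the result.
\end{proof}

\begin{lemma}[Bounded horizons]\label{lem:bounded}
If $\cG$ is non-abelian, $L=O(1)$ and $Q$ is admissible, then $\dot\cJ(S)>0$ and $\dot\cJ(S)\asymp\dot w_{ii}\Pi_i$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:row}(a) gives $\Pi_i^+\le(2L)^L\Pi_i$, so the upper bound follows from Lemma~\ref{lem:general}.

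For the lower bound, we first simplify $U_j$. Drawing the prompt elements independently changes each $P_\sigma$ by $O(1/d)$. With independent elements, a map $\sigma$ that is not a bijection succeeds with probability exactly $1/d$. Indeed, some $g_k$ is missing from the rollout and occurs once in the target. A bijection succeeds with probability $\bar\kappa(\sigma)$, the average of $\kappa$ over all identifications of $S$ with $[L]$.

Next, compare row $k\ne i$ with the row that has diagonal score $\max\{Q_{kk},0\}$ and all other scores zero. By Lemma~\ref{lem:stab}, there are $\delta_k>0$ and $\beta_k\ge0$ with $w_{kj}=(1+o(1))(\delta_k+\beta_k\one\{j=k\})$. For $A\subseteq S\setminus\{i\}$, put $W_A=\prod_{k\in A}\beta_k\prod_{k\notin A\cup\{i\}}\delta_k$. Then $\sum_AW_A=(1+o(1))\Pi_i$. Expanding the product in \eqref{eq:U} gives
\[
U_j=V_j+o(\Pi_i),\qquad V_j=\sum_AW_A\sum_{\substack{\sigma\text{ bijective},\ \sigma(i)=j\\ \sigma\text{ fixes }A\text{ pointwise}}}\bar\kappa(\sigma).
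\]
Let $\bar V$ be the mean of $V_j$ over $j\ne i$. All $V_j$ lie in $[0,O(\Pi_i)]$.

The two terms of $\dot w_{ij}$ in \eqref{eq:dots} are each $O(\dot w_{ii})$, and each is the same for all $j\ne i$ up to a factor $1+o(1)$. Thus $\dot w_{ij}=(\dot\rho_i-\dot w_{ii})/(L-1)+o(\dot w_{ii})$. With Lemma~\ref{lem:row}(b), we obtain
\[
\dot\cJ(S)=\dot w_{ii}(V_i-\bar V)+\dot\rho_i\bar V+o(\dot w_{ii}\Pi_i)\ge\dot w_{ii}\big(V_i-\bar V-o(\Pi_i)\big).
\]
The sum of $\bar\kappa$ over the permutations that fix $m$ given points is $(L-m)!\,c_m$. Writing $m=|A|$, we get
\[
(L-1)(V_i-\bar V)=LV_i-\sum_jV_j=\sum_AW_A\,(L-m-1)!\,\big[L(c_{m+1}-c_m)+mc_m\big].
\]
By Lemma~\ref{lem:group}, every bracket is at least a positive constant depending only on $L$. Hence $V_i-\bar V\gtrsim\Pi_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Put $L_0=\max\{8C,3M+4\}$. For $L\le L_0$, part (b) is Lemma~\ref{lem:bounded}. If also $z\ge B^{-1/2}$, then
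\[
\rho_L/\Delta_L-1\le Le^{-B(a_L-b_L)}=e^{-\Omega(\sqrt B)},
\]
and Lemma~\ref{lem:general} gives (a).

For $L>L_0$ we prove the estimate in (a) for all $z\ge0$, which also gives (b). By Lemma~\ref{lem:general} and $\dot w_{ii}\le B$, it suffices to show that either $\Pi_i^+=(1+o(1))\Pi_i$ or $\Pi_i^+\le d^{-M-1}$. Note that $\varepsilon_L\le d^{-3/4}$.

If $e^{Ba_L}\le\sqrt d$, then $\rho_L\le d^{-1/3}$, so $\Pi_i^+\le d^{-M-1}$. Otherwise $\Delta_L\ge1/(2\sqrt d)$, and Lemma~\ref{lem:row}(c) gives
\[
\log\frac{\rho_L}{\Delta_L}\le d^{-3/4}\,\frac{1-\Delta_L}{\Delta_L}\le2d^{-1/4}\log\frac1{\Delta_L}.
\]
So $\Pi_i^+\le\Pi_i^{1-2d^{-1/4}}$. This gives the first alternative if $\Pi_i\ge d^{-M-2}$, and the second otherwise.\qed

\section{Learning Dynamics with Exact Gradients}

\subsection{Proof of Theorem~\ref{thm:law}}

Let $T(z)=\min\{t:z^{(t)}\ge z\}$.

\begin{lemma}[Passage times]\label{lem:passage}
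Let $\cG$ be non-abelian and $\nu$ anchored. Then $z^{(t)}$ increases until it passes $2\log d$. For $0\le z<z'\le2\log d$ with $z'-z\ge\xi/2$, we have $T(z')-T(z)\asymp\tau(z,z')$. If also $z\ge B^{-1/2}$, then $T(z')-T(z)=(1+o(1))\tau(z,z')$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scalar}(d), we may choose $M$ with $d^{-M}=o(F)$ on $[0,3\log d]$. By Lemma~\ref{lem:key}, the step in \eqref{eq:scalar} is then $\Theta(1)\cdot\eta F(z^{(t)})/\Lm$, and the factor is $1+o(1)$ beyond $B^{-1/2}$. Steps have size $o(\xi)$, so $F$ changes by a factor $1+o(1)$ within a step. Thus each step increases $\tau(0,z^{(t)})$ by $\Theta(1)$, respectively by $1+o(1)$. The overshoots at the two endpoints contribute $O(1)$. This is negligible, since $\tau(z,z')\ge\Lm\xi/(2B)\to\infty$.
\end{proof}

By Lemma~\ref{lem:scalar}(c), $T(z_L(\theta)-\xi^2)\le T_L(\theta)\le T(z_L(\theta))$ and $1\lesssim z_L(\theta)\le2\log d$. By Lemma~\ref{lem:scalar}(d), moving an endpoint of an interval of length at least $\xi$ by $\xi^2$ changes $\tau$ by a factor $1+o(1)$. Parts (a) and (b) now follow from Lemma~\ref{lem:passage}.

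Finally, let $\cG$ be abelian and $Q=0$. Permuting the prompt elements preserves their law and the target, so $P_{\sigma'\circ\sigma}=P_\sigma$ for every permutation $\sigma'$ of $S$. All the $w_{kj}$ are equal, so $U_j$ in \eqref{eq:U} does not depend on $j$. Hence $\dot\cJ(S)=\dot\rho_iU_i$, which vanishes because $p_{ii}=\bar p_i$. Thus $\cJ_L'(0)=0$ and $\nabla\cJ_L(0)=0$ for every $L$.\qed

\subsection{Proof of Theorem~\ref{thm:plateau} and Corollary~\ref{cor:geo}}

\paragraph{The exponent.} The left side of \eqref{eq:balance} minus the right side is strictly increasing. It is negative at $0$ because $C\le L<L'$, and it is positive for large $z$. So $z^*$ exists, is unique, and is positive. Clearly $\gamma<C-1$. Also $\gamma>0$, since otherwise $Ca_{L'}>1\ge Ca_L$ at $z^*$. Hence
\[
Ca_{L'}(z^*)=1+\alpha-\gamma/L'\in[1/C,2].
\]
It follows that $e^{z^*}\asymp L'$ and $1-a_L(z^*)\asymp1/R$. The latter says that $\gamma=C-1-\Theta(1/R)$. At $z^*$ we also have
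\[
\gamma(1+1/L')-\alpha=C(a_L-a_{L'})=Ca_{L'}\frac{L'-L}{e^{z^*}+L-1}\gtrsim1.
\]
As $\alpha/L'\le1/\log d$, this gives $\gamma\ge\alpha+\Omega(1)$. Finally, the log-odds of $a_L$ exceed those of $a_{L'}$ by $\log\frac{L'-1}{L-1}=\log R+O(1/L)$, and $a_{L'}(z^*)=(1+\alpha)/C+O(1/L)$. This gives $\gamma=\Gamma(R,\alpha)+O(1/L)$ and proves (c).

\paragraph{Lower bound on the plateau.} Let $s=A(\log B)/B$. Near $z^*$ we have $a_{L'}'\asymp1$, so we can choose the constant $A$ such that, for $z\le z^*-s$,
\[
(d-1)e^{-Ba_{L'}(z)}\ge B^2d^{\gamma/L'}/L'.
\]
Note that $z^*-2s>0$, since $Ca_L(z^*-2s)=1+\gamma-o(1)>Ca_L(0)$. For $\ell\ge L'$ and $0\le z\le z^*-s$, we get
\begin{equation}\label{eq:future}
p_\ell^\ell\le\big(1+B^2d^{\gamma/L'}/L'\big)^{-L'}\le B^2d^{-\gamma}/R.
\end{equation}
Indeed, if $L'\le B^2$, the middle term is at most $d^{-\gamma}$ and $R\le B^2$. If $L'>B^2$, it is at most $2^{-B^2}$.

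On $[z^*-2s,z^*-s]$, Lemma~\ref{lem:scalar}(a,b) gives $f_\ell\le Bp_\ell^\ell$ for $\ell\ge L'$, and
\[
f_\ell\lesssim B(1-a_L)d^{1-Ca_L}=\widetilde O(d^{-\gamma}/R)\qquad\text{for }\ell\le L.
\]
Thus $F=\widetilde O(d^{-\gamma}/R)$ on this interval. From its left end on, $L(1-\Delta_L)=\widetilde O(d^{\alpha-\gamma})=o(1)$, so $L$ is mastered. Up to its right end, $\cJ_{L'}=o(1)$ by \eqref{eq:future} and Lemma~\ref{lem:row}(c). Lemma~\ref{lem:passage} gives the lower bound in (a).

\paragraph{Upper bound on the plateau.} Let $z_-=z_L(0.98)$ if $L>C$, and $z_-=0$ if $L=C$. Let $z_+=z_{L'}(0.01)$. The previous paragraph shows that $z_+-z_-\ge s$. The plateau has length at most $T(z_+)-T(z_-)$, and $z_+=O(\log d)$. So it suffices to prove $F=\widetilde\Omega(d^{-\gamma}/R)$ on $[z_-,z_+]$.

For $z_-\le z\le z^*$ we have $\Delta_L^L\gtrsim1$, $a_L\gtrsim1$, $1-a_L\gtrsim1/R$ and $r_L\ge d^{-\gamma}$. Lemma~\ref{lem:scalar}(a) gives $f_L\gtrsim Bd^{-\gamma}/R$.

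For $z^*\le z\le z_+$ we have $h_{L'}\asymp B$ and $1-\Delta_{L'}\gtrsim1/L'$. By Lemma~\ref{lem:scalar}(a,b),
\[
f_{L'}\gtrsim\frac B{L'}\Big(1+\frac{2(1+C)d^{\gamma/L'}}{L'}\Big)^{-L'}.
\]
If $L'\le B$, this is $\Omega(d^{-\gamma})$. If $L'>B$, then $d^{\gamma/L'}=O(1)$, so it is $\Omega(1/L')$, and $1/L'=d^{-\alpha}\ge d^{-\gamma}$. This proves (a).

\paragraph{The transition.} By Lemma~\ref{lem:scalar}(c), the interval $[z_{L'}(0.01),z_{L'}(0.99)]$ has length $\Theta(1/B)$. On it, $f_{L'}\asymp B/L'$ and $d^{1-Ca_{L'}}\asymp1/L'$. By parts (a) and (b) of that lemma, $f_\ell\lesssim B/L'$ there for every $\ell$. So $F=\widetilde\Theta(1/L')$, and Theorem~\ref{thm:law}(b) gives (b).

\paragraph{Geometric spectra.} These have $K=O(\log d)$, so the hypotheses hold for $k\le K-2$. For constant $R$ and $k=K-2$, we have $L_k\asymp\Lm$, $L_{k+1}/L_k=R+O(1/L_k)$ and $\alpha=c_x+O(1/\log d)$. Hence $d^\gamma\asymp d^{\Gamma(R,c_x)}$. For $R\ge\log d$, part (c) gives $d^\gamma\asymp d^{C-1}$.\qed

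\subsection{Proof of Theorem~\ref{thm:opt}}

Write $H=\Lm$ and $z_H=z_H(0.99)$. Fix a constant $A\ge2$, and put
\[
\Lambda(z)=He^{z-z_H},\qquad I=[z_H-A,\ z_H-1/A],\qquad \bar F=F+d^{-(1+c_x)/2}.
\]
The added term is $o(1/H)$. We let $d\to\infty$ first and $A\to\infty$ afterwards. Since $b_\ell\le e^{-z}$, we have
\begin{equation}\label{eq:smallb}
e^{Bb_\ell}\le2\quad\text{and}\quad(\ell-1)(e^{Bb_\ell}-1)\le2B\qquad\text{whenever }e^z\ge B^2.
\end{equation}

\subsubsection{Lower Bounds}

For $z<0$ all attention weights at horizon $H$ are at most $1/(H-1)$, so $\rho_H=o(1)$ and $\cJ_H=o(1)$. With Lemma~\ref{lem:scalar}(c), this shows that any run must cross $I$ before it masters $H$.

Let $z\in I$ and $\ell\le\Lambda(z)/(1+1/A)$. Then $e^z/(\ell-1)\ge(1+1/A)e^{z_H}/H$, so $a_\ell(z)\ge a_H(z_H)+\Omega(1)$. By \eqref{eq:smallb} and Lemma~\ref{lem:scalar}(a,c),
\begin{equation}\label{eq:past}
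f_\ell(z)\le B(d+2B)e^{-Ba_\ell(z)}=o(1/H).
\end{equation}
At all other $z\in I$ we have $\Lambda f_\ell\le(1+1/A)(\Delta_\ell^\ell)'$. Hence $\int_I\Lambda f_\ell\le1+1/A+o(1)$ uniformly in $\ell$. The same bound then holds for $\int_I\Lambda\bar F$. By Cauchy--Schwarz, every spectrum satisfies
\begin{equation}\label{eq:CS}
\int_I\frac1{\bar F}\ge\frac{\big(\int_I\sqrt\Lambda\big)^2}{\int_I\Lambda\bar F}\ge\frac{4H\big(e^{-1/(2A)}-e^{-A/2}\big)^2}{1+1/A+o(1)}.
\end{equation}
By Lemmas~\ref{lem:key}(a) and~\ref{lem:scalar}(d) with $M=1$, each step increases $\int_{I\cap(-\infty,z^{(t)}]}1/\bar F$ by at most $(1+o(1))\eta/H$. This proves (a).

For the lower bound in (c), take $A=2$. By \eqref{eq:past} and $f_\ell\le B/\ell$, every $f_\ell$ is $O(B/H)$ on $I$. So a step from $I$ has size $O(\eta B/H^2)$, whichever spectrum is used. Crossing $I$ takes $\Omega(H^2/(\eta B))$ steps.

\subsubsection{Upper Bounds}

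Put $v_\ell(z)=\ell d\,e^{-Ba_\ell(z)}$, which approximates the expected number of errors in a rollout. It increases with $\ell$ and decreases with $z$.

\begin{lemma}[One useful horizon]\label{lem:frontier}
For $0\le z\le z_H$, let $\ell=\ell(z)$ be the largest integer $\ell\le H$ with $v_\ell\le C$. Then $\ell\ge C$, $\ell\asymp e^z$ and $f_\ell(z)\gtrsim Be^{-z}d^{-1/\ell}$.
\end{lemma}

\begin{proof}
Since $a_C\ge1/C$, we have $v_C\le C$, so $\ell\ge C$. Then $v_\ell\le C\le\ell$ gives $a_\ell\ge1/C$.

If $\ell<H$, maximality gives $Ba_{\ell+1}\le\log(\ell d)$. As $a_\ell\le(1+1/\ell)a_{\ell+1}$, we get $Ba_\ell\le(1+1/\ell)\log(\ell d)$. If $\ell=H$, then $Ba_\ell\le\log(\ell d)+O(1)$ because $z\le z_H$. In both cases $a_\ell\le8/9$ and $v_\ell\gtrsim d^{-1/\ell}$.

Thus $\ell\asymp e^z$ and $h_\ell\asymp B$. Lemma~\ref{lem:scalar}(b) gives $r_\ell\asymp v_\ell/\ell$, so $\Delta_\ell^\ell\gtrsim1$. By Lemma~\ref{lem:scalar}(a), $f_\ell\gtrsim Bv_\ell/\ell$.
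\end{proof}

To finish (c), train at time $t$ on the single horizon $\ell(z^{(t)})$. By Lemma~\ref{lem:key}(b) with $M=2$, each step increases $e^z$ by $\Omega(\eta Bd^{-1/\ell}/H)$. We always have $d^{1/\ell}\le d^{1/C}$, and $d^{1/\ell}=O(1)$ once $e^z\ge B$. So the number of steps to reach $z_H$ is
\[
O\Big(\frac H{\eta B}\big(Bd^{1/C}+H\big)\Big)=O\Big(\frac{H^2}{\eta B}\Big).
\]

For (b) we add up the contributions of all useful horizons. The formulas for $v_\ell$ and $f_\ell$ make sense for every integer $\ell\ge2$.

\begin{lemma}[All useful horizons]\label{lem:window}
Fix $0<s<s'$. Let $B^2\le e^z\le e^{z_H}$ and $\cW=\{\ell\ge2:s\le v_\ell(z)\le s'\}$. Uniformly in $z$, every $\ell\in\cW$ has $\ell\asymp e^z$, and $\sum_{\ell\in\cW}f_\ell(z)=e^{-s}-e^{-s'}+o(1)$.
\end{lemma}

\begin{proof}
For $\ell\in\cW$ we have $Ba_\ell=\log(\ell d)+O(1)$. This gives $a_\ell\gtrsim1$, hence $\ell\lesssim e^z\lesssim H$, and hence $a_\ell\le2/3$. So $\ell\asymp e^z$ and $h_\ell\asymp B$. By \eqref{eq:smallb}, $r_\ell=(1+o(1))v_\ell/\ell$, and $\bar p_i=O(r_\ell/d)$ in \eqref{eq:dots}. Therefore
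\[
f_\ell=(1+o(1))\,h_\ell\,\frac{v_\ell}\ell\,e^{-v_\ell}.
\]
For every $\ell$,
\[
\log\frac{v_{\ell+1}}{v_\ell}=\log\Big(1+\frac1\ell\Big)+\frac{Be^z}{(e^z+\ell-1)(e^z+\ell)}.
\]
This is $O(1/B)$ for $\ell\ge B-1$, and it is $(1+o(1))h_\ell/\ell$ on $\cW$. Also $v_\ell=o(1)$ for $\ell\le B$, and $v_\ell\to\infty$ with $\ell$. Thus the points $v_\ell$ partition $[s,s']$ with mesh $o(1)$, and $f_\ell=(1+o(1))(v_{\ell+1}-v_\ell)e^{-v_\ell}$ on $\cW$. The sum is a Riemann sum for $\int_s^{s'}e^{-v}\,dv$.
\end{proof}

Now take $\nu=\nu^\star$, so that $\nu_\ell=(1+o(1))/(2\sqrt{H\ell})$. This spectrum is anchored. By \eqref{eq:smallb}, $v_H(z_H)\to\log(1/0.99)>0.01$. So for $z\le z_H$, the set $\cW$ with $[s,s']=[0.005,0.01]$ lies in $\{2,\dots,H\}$. Lemmas~\ref{lem:frontier} and~\ref{lem:window} give
\begin{equation}\label{eq:Fstar}
F(z)\gtrsim\begin{cases}H^{-1/2}B^{-2}d^{-1/C},&1\le e^z\le B^2,\\ (He^z)^{-1/2},&B^2\le e^z\le e^{z_H}.\end{cases}
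\end{equation}
Since $c_x>2/C$, the first range contributes $o(H)$ to $\int1/F$. The part of the second range outside $I$ contributes $O(He^{-A/2}+H/A)$, with a constant independent of $A$.

For $z\in I$, use $[s,s']=[1/A,A]$. Each $\ell\in\cW$ has $\ell\asymp H$, and so $a_\ell(z)=a_H(z_H)+O(1/B)$. This implies $\ell=(1+o(1))\Lambda(z)\le H$. Hence
\[
F(z)\ge\frac{e^{-1/A}-e^{-A}-o(1)}{2\sqrt{H\Lambda(z)}},\qquad\text{and so}\qquad\int_I\frac1F\le\frac{4H}{e^{-1/A}-e^{-A}-o(1)}.
\]
Altogether $\int_0^{z_H}1/F\le(4+o(1))H$, and $[0,B^{-1/2}]$ contributes only $o(H)$. Apply Lemma~\ref{lem:passage} separately to $[0,B^{-1/2}]$ and $[B^{-1/2},z_H]$. This gives $\Tm(H)\le T(z_H)\le(4+o(1))H^2/\eta$, which together with (a) proves (b).\qed

\section{Learning Dynamics with Sampled Gradients}

We work under the hypotheses of Theorem~\ref{thm:sgd}. Put $\varphi=d^{-1+c/2}$ and
\[
m_i(Q)=\sum_L\nu_L\,\E_L\big[\dot w_{ii}\Pi_i\mid i\in S\big],
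\]
where $\E_L$ is over a uniform set $S$ of size $L$. By \eqref{eq:dots}, $m_i$ increases with $Q_{kk}$ for each $k\ne i$. Let $Q$ be admissible, $z\ge0$ and $|Q_{ii}-z|\le\xi$. Monotonicity and Lemma~\ref{lem:stab} give
\begin{align}
m_i(Q)&\ge\tfrac12F(z)-1/d&&\text{if }Q_{kk}\ge z-\xi\text{ for all }k,\label{eq:low}\\
m_i(Q)&\le2F(z)+1/d&&\text{if }Q_{kk}\le z+\xi\text{ for all }k.\label{eq:high}
\end{align}

\subsection{Moments of One Update}

\begin{lemma}\label{lem:moments}
Let $X_{ij}$ be the increment of $Q_{ij}$ in one sampled update. Always $|X_{ij}|\le\eta B$. There is a constant $K\ge1$ such that, at any admissible $Q$ and for $j\ne i$,
\[
\E X_{ii}\ge\frac\eta n\Big(\frac{m_i}K-\varphi\Big),\qquad \E|X_{ii}|\le\frac\eta n(Km_i+\varphi),\qquad \E|X_{ij}|\le\frac\eta n(n^{-1/5}m_i+\varphi).
\]
\end{lemma}

\begin{proof}
We have $X_{ij}=(\eta/L)\one\{\hat y_L=y_L\}s_{ij}$ if $i,j\in S$, and $X_{ij}=0$ otherwise. So \eqref{eq:score} and $L\ge2$ give $|X_{ij}|\le\eta B$.

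If $L>8C/c$, then $\Pi_i^+-\Pi_i\le d^{-1+c/4}$ by Lemma~\ref{lem:row}(c), and we use Lemma~\ref{lem:general}. For the other horizons we use Lemma~\ref{lem:bounded} and $\Pi_i^+\lesssim\Pi_i$. Thus, for all $L$,
\begin{equation}\label{eq:allL}
\dot\cJ(S)\ge\Omega(\dot w_{ii}\Pi_i)-O(Bd^{-1+c/4}),\qquad \Pi_i^+\lesssim\Pi_i+d^{-1+c/4}.
\end{equation}
Given $L$, the event $i\in S$ has probability $L/n$. So $\E X_{ii}=\frac\eta n\sum_L\nu_L\E_L[\dot\cJ(S)\mid i\in S]$, and the first bound follows.

Now condition on the instance. Lemma~\ref{lem:row}(a) gives $\E|e_{ik}|\le8p_{ii}(1-p_{ii})$ for all $k$. Hence $\E|s_{ii}|\le16h_ip_{ii}(1-p_{ii})\le16\dot w_{ii}$. For $j\ne i$, admissibility gives $a_{ij}\le2(1-a_{ii})/(L-1)$. Either $a_{ii}\ge1/B$ or $p_{ii}\le3/d$, so
\[
\E|s_{ij}|\le16Ba_{ij}p_{ii}(1-p_{ii})\lesssim\frac B{L-1}\Big(\dot w_{ii}+\frac1d\Big).
\]
Each $s_{ij}$ depends on the rollout only through $u_i$. Given $u_i$, success has probability at most $\Pi_i^++1/d$. With \eqref{eq:allL}, this proves the second bound. Since $\PP(i,j\in S)=L(L-1)/(n(n-1))$, it also gives
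\[
\E|X_{ij}|\lesssim\frac{\eta B}{n^2}\Big(\sum_L\nu_L\E_L[\dot w_{ii}\Pi_i\mid i,j\in S]+Bd^{-1+c/4}\Big).
\]
The third bound therefore follows once we show
\begin{equation}\label{eq:pair}
\E_L[\dot w_{ii}\Pi_i\mid i,j\in S]\lesssim n^{3/4}\,\E_L[\dot w_{ii}\Pi_i\mid i\in S]+Bn/d.
\end{equation}
For $L\ge n^{1/4}$ this holds because $\PP(j\in S\mid i\in S)\gtrsim n^{-3/4}$.

Let $L<n^{1/4}$. By Lemma~\ref{lem:stab} with $M=1$, we may assume that $Q$ is diagonal with nonnegative entries. Then $\dot w_{ii}\le B$ and $w_{kk}=\Delta_L(Q_{kk})$ do not depend on $S$. Let $\mu_m$ be the mean of $\prod_{k\in A}w_{kk}$ over the $m$-subsets $A$ of $[n]\setminus\{i,j\}$. Then
\[
\E_L[\Pi_i\mid i,j\in S]\le\mu_{L-2},\qquad \E_L[\Pi_i\mid i\in S]\ge\tfrac12\mu_{L-1}\ge\tfrac12(\mu_1-L/n)\mu_{L-2}.
\]
The last inequality comes from adding one uniformly chosen element to an $(L-2)$-subset. This proves \eqref{eq:pair} if $\mu_1\ge n^{-1/2}$. Otherwise $L>C$, since $\Delta_L(0)\gtrsim1$ for $L\le C$. Maclaurin's inequality and $c_xC>2$ then give $\mu_{L-2}\le\mu_1^{L-2}\le n^{-(C-1)/2}\le n/d$, and \eqref{eq:pair} again holds.
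\end{proof}

\subsection{Control of the Trajectory}

Put $T^*=\lceil nd^{1-3c/4}/\eta\rceil$ and $M_i(s,t)=\frac\eta n\sum_{s\le t'<t}m_i(Q^{(t')})$.

\begin{lemma}\label{lem:traj}
With probability $1-d^{-\omega(1)}$, the iterates up to time $T^*$ are admissible, and for all $i$ and all $s\le t\le T^*$,
\begin{equation}\label{eq:track}
\frac{M_i(s,t)}{2K}-\frac\xi{10}\le Q_{ii}^{(t)}-Q_{ii}^{(s)}\le2KM_i(s,t)+\frac\xi{10}.
\end{equation}
\end{lemma}

\begin{proof}
Let $X_t$ be the increments of one entry, and let $\E_t$ be expectation given the past. Put $\epsilon=1/(2K^2)$, and let $|\beta|=\epsilon/(\eta B)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E_te^{\beta X_t}\le\exp\big(\beta\E_tX_t+|\beta|\epsilon\E_t|X_t|\big).
\]
Fix $s$. The maximal inequality for nonnegative supermartingales, used with both signs of $\beta$, gives
\[
\Big|\sum_{s\le t'<t}(X_{t'}-\E_{t'}X_{t'})\Big|\le\epsilon\sum_{s\le t'<t}\E_{t'}|X_{t'}|+\frac\xi{20}\qquad\text{for all }t\ge s,
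\]
except with probability $2\exp(-\epsilon\xi/(20\eta B))$. As $\eta\le B^{-6}$, we have $\xi/(\eta B)\ge\eta^{-1/3}\ge B^2$. A union bound over the at most $d^4/\eta$ choices of an entry and a time $s\le T^*$ leaves failure probability $d^{-\omega(1)}$.

Work on the good event. Suppose that all iterates before some time $t\le T^*$ are admissible. Since $\frac\eta nT^*\varphi=o(\xi)$, Lemma~\ref{lem:moments} gives \eqref{eq:track} up to time $t$. It also gives
\[
|Q_{ij}^{(t)}|\le2n^{-1/5}M_i(0,t)+\xi/10\qquad(j\ne i).
\]
In particular, \eqref{eq:track} shows that $Q_{ii}^{(t)}\ge-\xi/10$.

Whenever $Q_{ii}\ge3\log d$, we have $\dot w_{ii}\le2B(1-a_{ii})\le1/d$, and so $m_i\le1/d$. Apply \eqref{eq:track} to an excursion above this level. Since $\frac\eta nT^*/d=o(1)$, we get $Q_{ii}^{(t)}\le3\log d+1$. The left inequality in \eqref{eq:track} now gives $M_i(0,t)=O(B)$. Hence $|Q_{ij}^{(t)}|\le\xi$, and $Q^{(t)}$ is admissible. Induction on $t$ completes the proof.
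\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd} and Corollary~\ref{cor:sgd}}

Work on the event of Lemma~\ref{lem:traj}, and use the levels $\zeta_k=k\xi$. By \eqref{eq:track}, a diagonal score that has reached $\zeta_k$ stays at least $\zeta_k-\xi/10$ until time $T^*$. By Lemma~\ref{lem:scalar}(c), $z_H(0.98)$ and $z_H(0.995)$ are within $O(1/B)$ of $z_H$.

\paragraph{The largest score.} Put $\bar F=F+d^{-1+c}$ and $N=\lfloor z_H(0.98)/\xi\rfloor$. Let $t_k$ be the first time at which some diagonal score is at least $\zeta_k$. Before time $\min\{t_N,T^*\}$, monotonicity and Lemmas~\ref{lem:stab} and~\ref{lem:row}(c) give $\cJ_H\le0.98+o(1)$. The bound claimed in (a) is $o(T^*)$, so we may assume that $t_N\le T^*$.

Let $k<N$. Let $Q_{ii}$ reach $\zeta_{k+1}$ at time $t_{k+1}$, and let $s\ge t_k$ be the first time at which it reached $\zeta_k$. Between these times it gains at least $\xi-\eta B$, and \eqref{eq:high} applies with $z=\zeta_k$. By \eqref{eq:track},
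\[
t_{k+1}-t_k\ge t_{k+1}-s\gtrsim\frac n\eta\cdot\frac\xi{\bar F(\zeta_k)}.
\]
Sum over $k$. Lemma~\ref{lem:scalar}(d) and \eqref{eq:extend} give $t_N\gtrsim\frac n\eta\int_0^{z_H}1/\bar F$, which proves (a).

\paragraph{The smallest score.} Assume that $F\ge d^{-1+c}$ on $[0,z_H]$. The lower bound in (b) then follows from (a). Put $N'=\lceil z_H(0.995)/\xi\rceil+1$. By Lemma~\ref{lem:scalar}(d), $F\gtrsim d^{-1+c}$ on $[0,\zeta_{N'}]$.

Let $t_k'$ be the first time by which every diagonal score has reached $\zeta_k$, so $t_0'=0$. Suppose that $k<N'$ and $t_k'\le T^*$. From then until $T^*$, \eqref{eq:low} applies with $z=\zeta_k$ to every score $Q_{ii}$ that has not yet reached $\zeta_{k+1}$. It gives $m_i\ge F(\zeta_k)/3$. Such a score has gained at most $1.1\xi$ since time $t_k'$. By \eqref{eq:track},
\[
\min\{t_{k+1}',T^*\}-t_k'\lesssim1+\frac n\eta\cdot\frac\xi{F(\zeta_k)}\lesssim\frac n\eta\cdot\frac\xi{F(\zeta_k)}.
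\]
By Lemma~\ref{lem:scalar}(d) and \eqref{eq:extend}, the right sides for $k<N'$ sum to $O(\tau(0,z_H))=o(T^*)$. So, by induction, the minimum never equals $T^*$, and $t_{N'}'=O(\tau(0,z_H))$. At that time every diagonal score is at least $z_H(0.995)$. Lemmas~\ref{lem:stab} and~\ref{lem:row}(c) give $\cJ_H\ge0.995-o(1)$, which proves (b).

\paragraph{The corollary.} Take $H=\Lm$ and $c=(1-c_x)/2$. Part (a) and \eqref{eq:CS} with $A=2$ give $\Tm(H)\gtrsim H^2/\eta$ for every spectrum. For $\nu^\star$, \eqref{eq:Fstar} shows that $F\gtrsim1/H$ on $[0,z_H]$ and that $\tau(0,z_H)=O(H^2/\eta)$. Since $d^{-1+c}=o(1/H)$, part (b) applies and gives the matching upper bound.\qed

\end{document}
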